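# Two Averages Suffice: A Short Proof of the Expressiveness of Incidence Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Attributes on a graph or a simplicial complex can be stored in a homogeneous tensor, indexed by nodes, or in an inhomogeneous tensor, indexed by incident faces. Albooyeh, Bertolini and Ravanbakhsh showed that two inhomogeneous linear layers match any stack of homogeneous layers on graphs, and surpass it in higher dimensions. Their proof develops a multiplication rule for pooling and broadcasting operators and uses it to expand products of layers. We give a self-contained proof that replaces this calculus by one double count and a triangular system. The proof also gives more than an inclusion of spans: every homogeneous layer *equals* one inhomogeneous layer followed by a fixed averaging layer, with no extra hidden channels. Strictness follows, in all dimensions at once, by inspecting four entries.

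## 1 Introduction

The attributes of a geometric object can be arranged in a tensor in more than one way. For a mesh, we may index all three axes by nodes, or index them by nodes, edges and triangles. Following Albooyeh et al. (2019), we call the first arrangement an H-TENSOR and the second an I-TENSOR. Each has its own linear layer, the H-LAYER and the I-LAYER. Both layers are equivariant to relabelling the $N$ nodes:

$$f(\pi\cdot x)=\pi\cdot f(x)\qquad\text{for all }\pi\in S_N. \tag{1}$$

Which features can each layer compute? Albooyeh et al. answer this in their Theorem 3.1 for graphs and their Theorem 4.1 for higher orders. We prove both theorems and keep their numbering.

Our argument rests on the identity

$$\mathbf E\,\mathbf B=\mathbf R\,\mathbf A\,\mathbf E. \tag{2}$$

Here $\mathbf E$ rewrites an H-TENSOR as an I-TENSOR, and $\mathbf B$ is any H-LAYER. The I-LAYER $\mathbf A$ is read off from the weights of $\mathbf B$, and the I-LAYER $\mathbf R$ is the same for every $\mathbf B$. Table 1 shows what this saves.

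**Table 1:** The steps of the two proofs.

| Step | Albooyeh et al. (2019) | This paper |
|---|---|---|
| Main tool | multiplication rule for pool/broadcast operators | count the $k$-subsets of an intersection |
| Stacking H-LAYERS adds nothing | square a block matrix of operators | equivariant maps compose |
| Two I-LAYERS reach every H-LAYER | square a second block matrix and compare spans | the exact identity (2) |
| On graphs, I-LAYERS add nothing more | list the operators and their products | a pooled feature depends on one face |
| Beyond graphs, they add more | a linear system for a tetrahedron, with an outline for higher orders | one four-term sum for all orders |

## 2 Related Works

Equivariance to a permutation group amounts to tying weights along orbits (Ravanbakhsh et al., 2017). The I-LAYER comes from Hartford et al. (2018), and the H-LAYER from Maron et al. (2018). Closest to this paper is the preprint of Albooyeh et al. (2019), which contains the only earlier proof of both theorems that we know of. We take from it the idea of pooling to smaller faces in the first layer and broadcasting in the second, as well as the two features that separate the models. The conference version (Albooyeh et al., 2020) keeps the graph result and describes equivariant maps between directed faces by pooling and broadcasting. Kim et al. (2022) show that the weights of an equivariant layer on undirected hypergraphs depend only on the sizes of two hyperedges and of their overlap. Pearce-Crump (2025) characterizes equivariant maps between general symmetric tensors.

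Matrices whose entries depend only on an intersection size are classical in the theory of designs and of the Johnson scheme (Delsarte, 1973; Wilson, 1982). The double count and the binomial change of basis in Appendix A.1 belong to that theory; see Ghareghani et al. (2009, Section 3, especially Proposition 1(v)). We reprove both. Our four-term sum is the familiar mixed-difference test for additivity. Our contribution is to use these tools in place of the operator calculus, and to observe that features pooled to faces of different sizes can share a hidden channel. This observation is what makes the second layer fixed.

## 3 Incidence Layers on Graphs

We work in the setting of the original theorems: the layers are linear, and the input is dense and undirected. The notation of this section will serve for all orders.

The *faces* of the complete graph on $[N]=\{1,\dots,N\}$, $N\ge2$, are its nodes $\{i\}$ and edges $\{i,j\}$. A symmetric H-TENSOR in $\mathbb R^{N\times N\times K}$ is a function $X$ from faces to $\mathbb R^K$. An **H-LAYER** is an equivariant linear map $\mathbf B$ between such functions. These are exactly the restrictions of the symmetry-preserving equivariant maps on all tensors. Indeed, $\mathbf B$ extends to all tensors if we first average the entries whose indices form the same set.

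The occupied positions of the node-edge incidence matrix are the pairs $F=(F_1,F_2)$ in which the node $F_1$ lies in the edge $F_2$. We call these pairs *flags*. An I-TENSOR is a vector-valued function on flags. The one corresponding to $X$ is $Y=\mathbf EX$, which has a block of $K$ channels for each face size $c$:

$$Y_c(F)=X(F_c). \tag{3}$$

### 3.1 Pool & Broadcast as Averaging

An I-LAYER pools over some axes and broadcasts the result back to the occupied positions. If $T$ is the set of axes that are *not* pooled, this operation is

$$(P_TZ)(F)=\operatorname{mean}\{Z(G): G\text{ a flag with }G_t=F_t\text{ for all }t\in T\}. \tag{4}$$

An **I-LAYER** is a map

$$\mathbf AZ=\sum_T W_T\,P_TZ, \tag{5}$$

where the $W_T$ are arbitrary matrices acting on the channels. Since $S_N$ is transitive on flags, the number of terms in (4) does not depend on $F$. Sum pooling therefore defines the same layers.

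Each $P_T$ is equivariant, and keeping all axes gives the identity. We write $P_k=P_{\{k\}}$ and $P_0=P_\varnothing$, and set $F_0=\varnothing$. Then $(P_kZ)(F)$ depends only on $F_k$.

### 3.2 What does a second layer add?

**Definition 1 (Feature space).** A *feature* is a linear map that sends $X$ to a real-valued function on flags. Let $\mathcal I_m$ be the span of the output channels of $X\mapsto\mathbf A_m\cdots\mathbf A_1\mathbf EX$, over all stacks of $m$ I-LAYERS. Let $\mathcal H$ be the span of the output channels of $X\mapsto\mathbf E\mathbf BX$, over all H-LAYERS $\mathbf B$.

A composition of equivariant linear maps is equivariant and linear. Hence **any stack of H-LAYERS is a single H-LAYER**, and $\mathcal H$ is the homogeneous feature space at every depth. Moreover, the outputs of $\mathbf B$ on faces of different sizes can be chosen independently, so

$$\mathcal H=\operatorname{span}\{\text{equivariant features whose value at }F\text{ depends only on }F_a,\text{ for some fixed }a\}. \tag{6}$$

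Features are read one channel at a time, so we may assume that $\mathbf B$ has $K$ output channels.

**Theorem 3.1 (Equal expressiveness on graphs).** *For dense undirected graphs with any number $K$ of channels:*

*(a) $\mathcal I_1\subseteq\mathcal H$, and the inclusion is strict if $N\ge4$;*

*(b) $\mathcal I_2=\mathcal H$, and $2K$ channels per layer suffice;*

*(c) this space is maximal: no stack of H-LAYERS or of I-LAYERS produces a feature outside it.*

*Proof sketch.* On a graph, each $P_T$ is either the identity or returns a function of one face. By (6), I-LAYERS never leave $\mathcal H$. By (2), two of them reach all of it. Appendix A.2 has the full proof.

For an example of (2), let $K=1$, and let $\mathbf B$ give each edge the sum of the attributes of its adjacent edges. Put $d_i=\sum_{j\ne i}X(\{i,j\})$. The first I-LAYER writes $2d_i-2X(\{i,j\})$ at the flag $(\{i\},\{i,j\})$. The second averages over the two ends of the edge, which gives $d_i+d_j-2X(\{i,j\})$, as required.

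## 4 Higher Order Structures

Fix an order $D$ and $N\ge D$ nodes. The faces are now the nonempty subsets of $[N]$ of size at most $D$. An H-TENSOR is *strongly symmetric* if its hyper-diagonals of each order are symmetric and coincide. Equivalently, its entry at $(n_1,\dots,n_D)$ depends only on the set $\{n_1,\dots,n_D\}$. Such a tensor is again a function $X$ from faces to $\mathbb R^K$. As in Section 3, the H-LAYERS that preserve strong symmetry act as the equivariant linear maps on these functions.

**Definition 2 (Flag).** A flag is a chain $F=(F_1\subset\dots\subset F_D)$ of faces with $|F_a|=a$.

The flags are the occupied positions of the I-TENSOR. By (3), $Y=\mathbf EX$ has $DK$ channels.

### 4.1 Pool & Broadcast over Flags

Equations (4)–(6) and Definition 1 apply unchanged, with $T$ ranging over the $2^D$ subsets of $[D]$. We single out the I-LAYER $\mathbf R$ that applies $P_a$ to the $a$-th block of channels:

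$$(\mathbf RZ)_a=P_aZ_a\qquad(1\le a\le D). \tag{7}$$

It has no parameters. It turns any I-TENSOR with $DK$ channels into face attributes, by averaging over the flags through each face.

### 4.2 Expressiveness

**Theorem 4.1 (Two I-LAYERS contain all H-LAYERS).** *For dense strongly symmetric inputs of order $D$ with any number $K$ of channels:*

*(a) every stack of H-LAYERS is computed exactly by two I-LAYERS with $DK$ channels, the second of which is $\mathbf R$. In particular, $\mathcal H\subseteq\mathcal I_2$;*

*(b) if $D\ge3$ and $N\ge4$, a single I-LAYER already produces a feature outside $\mathcal H$. In particular, $\mathcal H\subsetneq\mathcal I_2$.*

*Proof sketch.* For given face sizes, the weight that an H-LAYER puts between two faces depends only on the size $t$ of their intersection. The operation $P_aP_k$ produces weights proportional to $\binom tk$, and these binomial coefficients span all functions of $t$. For (b), an alternating sum over four flags vanishes on $\mathcal H$ but not on a node-triangle feature. Appendices A.1 and A.3 have the full proof.

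## Conclusion

An H-LAYER on strongly symmetric data is an I-LAYER followed by a fixed average. On graphs, pooling leaves at most one face of a flag in view, so the two models have the same features. From order three on, pooling can leave a node and a triangle in view together, and the inhomogeneous model gains features. Albooyeh et al. also outline extensions to directed data. These use a different encoding, lie outside the two theorems, and are not treated here.

## A Proofs

### A.1 Factorization of an H-LAYER

**Lemma 1.** *For every order $D$ and every H-LAYER $\mathbf B$, there is an I-LAYER $\mathbf A$ with $DK$ input and output channels such that $\mathbf E\mathbf B=\mathbf R\mathbf A\mathbf E$.*

*Proof.* **Two averages.** Let $0\le k\le\min(a,c)$. Among the flags through $F_a$, each $k$-subset $S\subseteq F_a$ occurs equally often. Among the flags through $S$, each $c$-set $C\supseteq S$ occurs equally often. So $(P_aP_kY_c)(F)$ is the mean of $X(C)$ over these pairs $(S,C)$, of which there are $n_{ack}=\binom ak\binom{N-k}{c-k}$. A given $C$ occurs once for each $k$-subset of $F_a\cap C$. Hence

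$$n_{ack}\,(P_aP_kY_c)(F)=\sum_{|C|=c}\binom{|F_a\cap C|}{k}X(C). \tag{8}$$

**The weights of $\mathbf B$.** Write $(\mathbf BX)(U)=\sum_Cb(U,C)X(C)$ with $K\times K$ matrices $b(U,C)$. Equivariance says that $b(\pi U,\pi C)=b(U,C)$. Two pairs with the same sizes $a=|U|$, $c=|C|$ and $t=|U\cap C|$ differ by a permutation, obtained by matching the four regions of their Venn diagrams. Thus $b(U,C)=b_{ac}(t)$. Put $b_{ac}(t)=0$ for values of $t$ that do not occur. The system

$$b_{ac}(t)=\sum_{k=0}^{\min(a,c)}\binom tk w_{ack},\qquad 0\le t\le\min(a,c), \tag{9}$$

is triangular with ones on the diagonal, so it has a solution in $K\times K$ matrices $w_{ack}$.

**The factorization.** By (9) and (8),

$$(\mathbf E\mathbf BX)_a=P_a\Bigg(\sum_{c=1}^D\ \sum_{k=0}^{\min(a,c)}n_{ack}\,w_{ack}\,P_kY_c\Bigg). \tag{10}$$

Define $(\mathbf AY)_a$ to be the expression in parentheses. Then $\mathbf A$ has the form (5), and (10) reads $\mathbf E\mathbf B=\mathbf R\mathbf A\mathbf E$. ∎

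### A.2 Proof of Theorem 3.1

**Inclusions.** We show by induction on depth that every channel of a stack of I-LAYERS lies in $\mathcal H$. This holds for the input channels (3). For $D=2$, the operators $P_T$ are the identity, $P_0$, $P_1$ and $P_2$. If $f\in\mathcal H$, then $P_kf$ is equivariant and depends on at most one face, so it lies in $\mathcal H$ by (6). Mixing channels only takes linear combinations, which completes the induction.

Since the identity is an I-LAYER, $\mathcal I_m\subseteq\mathcal I_{m+1}$. With Lemma 1, we get

$$\mathcal I_1\subseteq\mathcal H\subseteq\mathcal I_2\subseteq\mathcal I_m\subseteq\mathcal H\qquad(m\ge2).$$

As stacks of H-LAYERS are H-LAYERS, this proves (b), (c) and the inclusion in (a).

**Strictness in (a).** Let $N\ge4$, and let each channel of $X$ be $1$ on the edge $\{1,2\}$ and $0$ on all other faces. Compare the flags $(\{3\},\{1,3\})$ and $(\{3\},\{3,4\})$. Both $Y$ and $P_2Y$ vanish at these flags. Both $P_0Y$ and $P_1Y$ take equal values at them, because the flags share their node. So no feature in $\mathcal I_1$ distinguishes the two flags on this input. By (8), each channel of $P_2P_1Y_2$, which lies in $\mathcal H$, is nonzero at the first and zero at the second. ∎

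### A.3 Proof of Theorem 4.1

**(a)** A stack of H-LAYERS is an H-LAYER, so Lemma 1 applies.

**(b)** For $i\in\{1,2\}$ and $j\in\{3,4\}$, let $F^{ij}$ be the flag formed by the first $D$ terms of

$$\{i\}\subset\{1,2\}\subset\{1,2,j\}\subset[4]\subset[5]\subset\cdots.$$

For a real-valued function $y$ on flags, put

$$\delta(y)=y(F^{13})-y(F^{14})-y(F^{23})+y(F^{24}).$$

No face of $F^{ij}$ depends on both $i$ and $j$. Hence $\delta$ vanishes on every function of a single face. By (6), $\delta(fX)=0$ for all $f\in\mathcal H$ and all $X$.

A single I-LAYER computes $P_{\{1,3\}}Y_2$, which keeps the node and triangle axes and averages the edge attributes. The edges between $\{i\}$ and $\{1,2,j\}$ are $\{1,2\}$ and $\{i,j\}$, and they occur equally often. So

$$(P_{\{1,3\}}Y_2)(F^{ij})=\tfrac12\big(X(\{1,2\})+X(\{i,j\})\big).$$

Let each channel of $X$ be $1$ on the edge $\{2,4\}$ and $0$ on all other faces. Then $\delta$ takes the value $\tfrac12$ on each channel of $P_{\{1,3\}}Y_2$. These features therefore lie in $\mathcal I_1\subseteq\mathcal I_2$ but not in $\mathcal H$. ∎

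## B Remarks on the Statements

The proofs above do not use this appendix.

### B.1 The number of nodes

The I-TENSOR has no entries unless $N\ge D$. For $D\ge3$, the condition $N\ge4$ in Theorem 4.1(b) thus excludes only $N=D=3$, and there strictness is false. In that case there is just one triangle, so $P_T=P_{T\setminus\{3\}}$, and the induction in Appendix A.2 gives $\mathcal I_2=\mathcal H$.

### B.2 Spans of operators

Albooyeh et al. express parts of their comparison through operators on face attributes, where the hidden tensor must also consist of face attributes. Equation (10) gives this form of the results as well.

Call an I-LAYER *face-preserving* if $\mathbf A\mathbf E=\mathbf EL$ for some linear map $L$. Since $\mathbf E$ is injective and equivariant, $L$ is an H-LAYER. Each summand $P_a(n_{ack}w_{ack}P_kY_c)$ of (10) is computed by two face-preserving layers. The first writes $n_{ack}w_{ack}P_kY_c$ into block $\max(k,1)$. The second applies $P_a$ to that block and writes the result into block $a$. Both set all other blocks to zero. So products of two or more face-preserving layers span exactly the H-LAYERS.

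If $k\in\{0,a,c\}$, one layer is enough, because $P_aP_kY_c$ is then $P_0Y_c$ or $P_aY_c$. For graphs with $K=1$ and $N\ge4$, all intersection sizes occur, so by (8) and (9) the nine triples $(a,c,k)$ index a basis of the H-LAYERS. Eight of them have $k\in\{0,a,c\}$. The ninth is $(2,2,1)$, which Appendix A.2 places outside $\mathcal I_1$. This recovers the original count: one I-LAYER spans eight of the nine dimensions.
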